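\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\newcommand{\bSigma}{\boldsymbol\Sigma}
\newcommand{\bX}{{\bf X}}
\newcommand{\bM}{{\bf M}}
\newcommand{\cU}{{\cal U}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cC}{{\cal C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{{\scriptscriptstyle\textup{A}}}
\newcommand{\var}{\textup{var}}
\newcommand{\supp}{\textup{supp}}

\begin{document}

\title{\bf\Large A Short Proof of the Convergence Rate of Adaptive Functional
Thresholding in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive functional thresholding estimates the sparse covariance function of $p$
random curves from $n$ observations. Fang, Guo and Qiao obtained its convergence rate
by proving that the estimated variance factors are uniformly consistent and then
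applying a Bernstein inequality in Hilbert space. In this paper, we give a proof that
needs neither step. We observe that every standardized entry of the sample covariance
function is bounded by $n$, whatever the data. Its error is therefore controlled,
point by point, by the errors of a few sample moments, and one scalar moment
inequality integrated over the domain gives the rate. The same argument gives support
recovery, covers hard thresholding, and relaxes the growth condition from
$\log p=o(n^{1/4})$ to $\log p\le n^{1/3}/16$.
\end{abstract}

\noindent{\it Keywords:} Covariance function; Functional sparsity; High-dimensional
functional data; Moment inequality; Support recovery.

\section{Introduction}

Thresholding is a standard way to estimate a large sparse covariance matrix (Bickel
and Levina, 2008; Rothman et al., 2009), and thresholds that adapt to the variance of
each entry allow for unequal scales (Cai and Liu, 2011). Fang et al.\ (2024) carried
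the adaptive method over to functional data. Let
$\bX_i(\cdot)=\{X_{i1}(\cdot),\dots,X_{ip}(\cdot)\}^{\rm T}$, $i=1,\dots,n$, be
independent copies of a jointly measurable process on a compact interval $\cU$. The
target is $\bSigma=(\Sigma_{jk})_{p\times p}$, where
$\Sigma_{jk}(u,v)=\text{cov}\{X_{1j}(u),X_{1k}(v)\}$. Their estimator divides each
sample covariance function $\widehat\Sigma_{jk}$ pointwise by the square root of an
estimated variance factor $\widehat\Theta_{jk}$, and thresholds the ratio according to
its Hilbert--Schmidt norm. Their main result, Theorem~1, gives the rate
$s_0(p)(\log p/n)^{(1-q)/2}$ over a weighted $\ell_q$ class with sparsity level
$s_0(p)$.

The difficulty lies in the random denominator. Fang et al.\ (2024) show that
$\widehat\Theta_{jk}(u,v)$ is consistent uniformly in $(j,k,u,v)$. After bounding the
supremum of a single curve, they run one chaining argument for the empirical process
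of products and another for truncated squared products, and they bound the truncation
error. For the numerator they use a Bernstein inequality in Hilbert space (Bosq,
2000). The closest later papers treat other estimators. Li et al.\ (2023) avoid the
pointwise division by standardizing with the scalar
$\|\widehat\Theta_{jk}^{1/2}\|_\cS$. Al-Ghattas and Sanz-Alonso (2024) threshold the
covariance function of one process pointwise, and control the variance factor in
supremum norm by generic chaining. We know of no other proof of the theorem itself.

In this paper, we show that the denominator need not be uniformly consistent, or even
uniformly bounded away from zero, for the proof to work. The definitions imply
$|\widehat\Sigma_{jk}|\le n\widehat\Theta_{jk}^{1/2}$. If $\Delta(u,v)$ denotes the
largest error among a few sample moments at $(u,v)$, this leads to a pointwise bound
of order $\Delta+n\Delta^4$ for the error of the ratio. It is then enough to control
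the $L_8$ norm of $\Delta$, which Fubini's theorem reduces to a moment bound for an
average of real random variables. We keep the first step of the original proof, the
textbook bound on the supremum of a single curve. The two chaining arguments for
empirical processes, the truncation and the Bernstein inequalities are all replaced by
one scalar lemma, proved in a few lines. We also work directly with the estimator
centered at the sample mean, whereas the original proof is written for known means.

Several ingredients are classical. Combining a local expansion of a function of sample
moments with a global bound polynomial in $n$ goes back to Cram\'er (1946,
Section~27.7). Our scalar lemma is a special case of known bounds for sub-Weibull sums
(Lata{\l}a, 1997; Kuchibhotla and Chakrabortty, 2022). The final split into small and
large entries is the usual one in the thresholding papers cited above. Our
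contribution is to use the deterministic bound on the ratio to remove the uniform
analysis.

Section~\ref{sec.method} recalls the estimator, and Section~\ref{sec.theory} states
the conditions and results. The complete proofs are in Section~\ref{sec.proofs} of the
Supplementary Material. Section~\ref{sec.further} contains two complements that the
proofs do not use.

\section{Methodology}
\label{sec.method}

\subsection{Functional thresholding}

For $Q\in\mathbb S=L_2(\cU^2)$, write
$\|Q\|_\cS=\{\iint Q(u,v)^2\,{\rm d}u\,{\rm d}v\}^{1/2}$. We write $\|\cdot\|_\infty$
for the supremum norm and $|\cU|$ for the length of $\cU$. Given $\lambda>0$, let
$s_\lambda:\mathbb S\to\mathbb S$ be any map such that
\begin{enumerate}[(a)]
\item $s_\lambda(Z)=0$ whenever $\|Z\|_\cS<\lambda$;
\item $\|s_\lambda(Z)-Z\|_\cS\le\lambda$ for every $Z\in\mathbb S$.
\end{enumerate}
These follow from conditions (ii) and (iii) of Fang et al.\ (2024), whose condition
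(i) is not needed. Thus all of their operators are covered, including the soft, SCAD
and adaptive lasso rules, and so is the hard rule $ZI(\|Z\|_\cS\ge\lambda)$.

\subsection{Estimation}

With $\bar X_j=n^{-1}\sum_{i=1}^nX_{ij}$, Fang et al.\ (2024) set
\begin{align*}
\widehat\Sigma_{jk}(u,v)&=\frac1{n-1}\sum_{i=1}^n
 \{X_{ij}(u)-\bar X_j(u)\}\{X_{ik}(v)-\bar X_k(v)\},\\
\widehat\Theta_{jk}(u,v)&=\frac1n\sum_{i=1}^n
 \Big[\{X_{ij}(u)-\bar X_j(u)\}\{X_{ik}(v)-\bar X_k(v)\}
 -\widehat\Sigma_{jk}(u,v)\Big]^2 .
\end{align*}
The second quantity estimates
$\Theta_{jk}(u,v)=\var[\{X_{1j}(u)-\E X_{1j}(u)\}\{X_{1k}(v)-\E X_{1k}(v)\}]$.
Their estimator $\widehat\bSigma_\A=(\widehat\Sigma_{jk}^\A)_{p\times p}$ has entries
\[
\widehat\Sigma_{jk}^\A=\widehat\Theta_{jk}^{1/2}\,s_\lambda(\widehat\Phi_{jk}),
\qquad
\widehat\Phi_{jk}=\widehat\Sigma_{jk}/\widehat\Theta_{jk}^{1/2}.
\]
Products and ratios are pointwise, with $0/0=0$. The population version of
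$\widehat\Phi_{jk}$ is $\Phi_{jk}=\Sigma_{jk}/\Theta_{jk}^{1/2}$.

\section{Theoretical properties}
\label{sec.theory}

Let $\sigma_j(u)=\Sigma_{jj}(u,u)>0$ and
$Y_{ij}(u)=\{X_{ij}(u)-\E X_{ij}(u)\}/\sigma_j(u)^{1/2}$. Put
$\|W\|_{\psi_2}=\inf\{c>0:\E\exp(W^2/c^2)\le2\}$ and
$d_j(u,v)=\|Y_{1j}(u)-Y_{1j}(v)\|_{\psi_2}$. For a semimetric $d$, let
$D(\epsilon,d)$ be the largest size of a subset of $\cU$ whose pairwise distances all
exceed $\epsilon$. The constants in the following conditions do not depend on $j$, $n$
or $p$.

\begin{condition}\label{c1}
Each $Y_{ij}$ is separable with respect to $d_j$. The norms
$\|Y_{1j}(u_0)\|_{\psi_2}$ at some $u_0\in\cU$, and the $d_j$-diameters of $\cU$, are
bounded by a constant.
\end{condition}

\begin{condition}\label{c2}
There are $C,r>0$ with $D(\epsilon,d_j)\le C\epsilon^{-r}$ for all $j$ and all
$\epsilon\in(0,1]$.
\end{condition}

\begin{condition}\label{c3}
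There is $\tau>0$ with $\var\{Y_{1j}(u)Y_{1k}(v)\}\ge\tau$ for all $j,k,u,v$.
\end{condition}

\begin{condition}\label{c4}
$p\ge3$ and $n\ge(16\log p)^3$.
\end{condition}

Conditions~\ref{c1}--\ref{c3} are those of Fang et al.\ (2024), with the bound on the
diameters made explicit. They use that bound tacitly when they derive
(\ref{envelope}) below at the start of their proof. Section~\ref{sec.diam} shows that
it is automatic when the $\Sigma_{jj}$ are continuous, and that the theorem is false
without it. Their Condition~4, namely $\log p=o(n^{1/4})$ as $n,p\to\infty$, implies
ours for all large $n$.

The only result we quote, beyond elementary inequalities, is Dudley's maximal
inequality (Kosorok, 2008, Theorem~8.4, with both of its parameters equal to $\eta$).
If $Y$ is separable with respect to $d$ and $\|Y(u)-Y(v)\|_{\psi_2}\le d(u,v)$, then,
for an absolute constant $C_0$ and all $\eta>0$,
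\begin{equation}\label{dudley}
\Big\|\sup_{d(u,v)\le\eta}|Y(u)-Y(v)|\Big\|_{\psi_2}
\le C_0\int_0^\eta[\log\{1+D(\epsilon,d)\}]^{1/2}\,{\rm d}\epsilon .
\end{equation}
Take $\eta$ to be the bound on the diameters. Conditions~\ref{c1} and \ref{c2} then
give a constant $K$ such that
\begin{equation}\label{envelope}
\max_j\|F_{1j}\|_{\psi_2}\le K,\qquad\text{where } F_{ij}=\max(1,\|Y_{ij}\|_\infty).
\end{equation}
The two theorems below use Conditions~\ref{c1} and \ref{c2} only through
(\ref{envelope}).

Let $w_{jk}=(\|\sigma_j\|_\infty\|\sigma_k\|_\infty)^{1/2}$. For $0\le q<1$ and
$\epsilon_0>0$, the class $\cC(q,s_0(p),\epsilon_0;\cU)$ of Fang et al.\ (2024)
consists of the covariance functions with
\[
\max_j\sum_{k=1}^pw_{jk}^{1-q}\|\Sigma_{jk}\|_\cS^q\le s_0(p)
\quad\text{and}\quad
\max_j\|\sigma_j^{-1}\|_\infty\|\sigma_j\|_\infty\le\epsilon_0^{-1}.
\]
For $q=0$, the factor $\|\Sigma_{jk}\|_\cS^q$ is read as $I(\|\Sigma_{jk}\|_\cS\ne0)$.

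\begin{theorem}\label{thm.rate}
Assume Conditions~\ref{c1}--\ref{c4}. There are constants
$\delta_0=\delta_0(K,\tau,|\cU|)>0$ and $C_*=C_*(K,\tau,|\cU|,\epsilon_0)$ with the
following property. If $\bSigma\in\cC(q,s_0(p),\epsilon_0;\cU)$ and
$\lambda=\delta(\log p/n)^{1/2}$ with $\delta\ge\delta_0$, then, with probability at
least $1-11p^{-6}$,
\[
\|\widehat\bSigma_\A-\bSigma\|_1
=\max_k\sum_{j=1}^p\|\widehat\Sigma_{jk}^\A-\Sigma_{jk}\|_\cS
\le C_*\,s_0(p)\,\lambda^{1-q}.
\]
\end{theorem}

Fixing $\delta$ and letting $n,p\to\infty$ gives
$\|\widehat\bSigma_\A-\bSigma\|_1=O_P\{s_0(p)(\log p/n)^{(1-q)/2}\}$ uniformly over
the class, which is Theorem~1 of Fang et al.\ (2024). The exponent $1/3$ allowed by
Condition~\ref{c4} is the one in Cai and Liu (2011) for scalar data. Unlike them, we
do not seek a sharp value of $\delta_0$.

The same argument identifies $\supp(\bSigma)=\{(j,k):\|\Sigma_{jk}\|_\cS\ne0\}$.

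\begin{theorem}\label{thm.supp}
Assume Conditions~\ref{c1}--\ref{c4} and take $\lambda$ as in Theorem~\ref{thm.rate}.
If $\|\Phi_{jk}\|_\cS>2\lambda$ for every $(j,k)\in\supp(\bSigma)$, then
$\supp(\widehat\bSigma_\A)=\supp(\bSigma)$ with probability at least $1-11p^{-6}$.
\end{theorem}

This contains Theorem~2 of Fang et al.\ (2024), where the signal is required to exceed
$(2\delta+\gamma)(\log p/n)^{1/2}$ for some $\gamma>0$.

\section*{References}
\begin{description}\setlength{\itemsep}{0pt}
\item Al-Ghattas, O. and Sanz-Alonso, D. (2024). Covariance operator estimation via
adaptive thresholding. arXiv:2405.18562.
\item Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding.
{\it The Annals of Statistics}, {\bf 36}, 2577--2604.
\item Bosq, D. (2000). {\it Linear Processes in Function Spaces}. Springer, New York.
\item Cai, T. and Liu, W. (2011). Adaptive thresholding for sparse covariance matrix
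estimation. {\it Journal of the American Statistical Association}, {\bf 106},
672--684.
\item Cram\'er, H. (1946). {\it Mathematical Methods of Statistics}. Princeton
University Press.
\item Fang, Q., Guo, S. and Qiao, X. (2024). Adaptive functional thresholding for
sparse covariance function estimation in high dimensions. {\it Journal of the American
Statistical Association}, {\bf 119}, 1473--1485. Statements and proofs are cited from
arXiv:2207.06986 (July 2022).
\item Kosorok, M. R. (2008). {\it Introduction to Empirical Processes and
Semiparametric Inference}. Springer, New York.
\item Kuchibhotla, A. K. and Chakrabortty, A. (2022). Moving beyond sub-Gaussianity in
high-dimensional statistics: applications in covariance estimation and linear
regression. {\it Information and Inference}, {\bf 11}, 1389--1456.
\item Lata{\l}a, R. (1997). Estimation of moments of sums of independent real random
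variables. {\it The Annals of Probability}, {\bf 25}, 1502--1513.
\item Li, D., Qiao, X. and Wang, Z. (2023). Factor-guided estimation of large
covariance matrix function with conditional functional sparsity. arXiv:2311.02450.
\item Rothman, A. J., Levina, E. and Zhu, J. (2009). Generalized thresholding of large
covariance matrices. {\it Journal of the American Statistical Association}, {\bf 104},
177--186.
\end{description}

\newpage
\appendix
\begin{center}
{\bf\large Supplementary material}
\end{center}
\renewcommand{\thelemma}{A\arabic{lemma}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Technical proofs}
\label{sec.proofs}

Put $\omega=(\log p/n)^{1/2}$. Condition~\ref{c4} gives $1/(n-1)\le\omega\le1$ and
$n\omega^3\le1$. The notation $a\lesssim b$ means that $a\le cb$ for a constant $c$
depending only on $K$, $\tau$ and $|\cU|$. In the proof of Theorem~\ref{thm.rate}, $c$
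may also depend on $\epsilon_0$.

\begin{lemma}\label{lm.moment}
Let $V_1,\dots,V_n$ be i.i.d.\ real random variables with $\E|V_1|^l\le(2l)!\,L^l$ for
some $L>0$ and all integers $l\ge1$. If $m\ge2$ is even and $m^3\le n$, then
\[
\E\Big(\frac1n\sum_{i=1}^nV_i-\E V_1\Big)^m\le\big\{8e^6L(m/n)^{1/2}\big\}^m .
\]
\end{lemma}

\noindent\textbf{Proof}. Let $W_i=V_i-\E V_i$ and $t=(m/n)^{1/2}/(8L)$. For
$2\le l\le m$ we have $\E|W_1|^l\le2^l\E|V_1|^l$, $(2l)!/l!\le(2l)^l$ and
$l(m/n)^{1/2}\le1$. Hence
\[
\frac{t^l\,\E|W_1|^l}{l!}\le(4Ltl)^l=2^{-l}\{l(m/n)^{1/2}\}^l\le2^{-l}l^2\,\frac mn .
\]
Since $\E W_1=0$ and $\sum_{l\ge1}2^{-l}l^2=6$, the multinomial theorem gives
\[
\frac{t^m}{m!}\,\E\Big(\sum_{i=1}^nW_i\Big)^m
=\sum_{l_1+\dots+l_n=m}\ \prod_{i=1}^n\frac{t^{l_i}\E W_i^{l_i}}{l_i!}
\le\Big(1+\frac{6m}n\Big)^n\le e^{6m}.
\]
Multiply by $m!/(nt)^m$ and use $m!\le m^m$. $\square$

\begin{lemma}\label{lm.entry}
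Assume (\ref{envelope}) and Conditions~\ref{c3} and \ref{c4}. There is
$C_1=C_1(K,\tau,|\cU|)>0$ such that, with probability at least $1-11p^{-6}$, for all
$j,k$,
\begin{equation}\label{three}
\|\widehat\Theta_{jk}^{1/2}\|_\infty\le C_1w_{jk},\qquad
\|\widehat\Sigma_{jk}-\Sigma_{jk}\|_\cS\le C_1w_{jk}\,\omega,\qquad
\|\widehat\Phi_{jk}-\Phi_{jk}\|_\cS\le C_1\omega .
\end{equation}
\end{lemma}

\noindent\textbf{Proof}. We first define the event. For a pair $(j,k)$, let
$\widehat\bM(u,v)\in\mathbb R^{11}$ have the coordinates
\[
\widehat M_{ab}=\frac1n\sum_{i=1}^nY_{ij}(u)^aY_{ik}(v)^b\quad(a,b=0,1,2),\qquad
H=\frac1n\sum_{i=1}^nF_{ij}^2F_{ik}^2,\qquad h=\frac1{n-1}.
\]
Obtain $\bM(u,v)$ by replacing the ten averages by their expectations and $h$ by $0$.
Let $\Delta(u,v)$ be the largest absolute coordinate of $\widehat\bM(u,v)-\bM(u,v)$,
and set
\[
R_{jk}=\Big\{|\cU|^{-2}\iint\Delta(u,v)^8\,{\rm d}u\,{\rm d}v\Big\}^{1/8}.
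\]
In each average the $i$th summand is at most $F_{ij}^2F_{ik}^2$ in absolute value. By
(\ref{envelope}) and $x^{2l}/(2l)!\le e^x-1$ for $x\ge0$, we have
$\E F_{1j}^{4l}\le(2l)!\,K^{4l}$. The Cauchy--Schwarz inequality then gives
$\E(F_{1j}^2F_{1k}^2)^l\le(2l)!\,K^{4l}$. So Lemma~\ref{lm.moment} applies to every
average, with $L=K^4$ and $m=8\lceil\log p\rceil\le16\log p$. As $h\le\omega$ and
$m\ge8$, Jensen's inequality and Fubini's theorem yield
\[
\E R_{jk}^m\le|\cU|^{-2}\iint\E\Delta(u,v)^m\,{\rm d}u\,{\rm d}v
\le11\,(32e^6K^4\omega)^m .
\]
By Markov's inequality, the event $\{\max_{j,k}R_{jk}\le32e^7K^4\omega\}$ has
probability at least $1-11p^2e^{-m}\ge1-11p^{-6}$. The rest of the proof is
deterministic and takes place on this event.

We next prove the first two bounds. Fix $(j,k)$. Since $|H-\E H|\le\Delta(u,v)$ at
every point, $H\le\E H+R_{jk}\lesssim1$. Also $|\widehat M_{ab}|\le H$. Hence
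$\widehat\bM(u,v)$ and $\bM(u,v)$ lie, for all $(u,v)$, in a cube that depends only on
$K$. At a given $(u,v)$, let $\hat\rho,\rho$ be $\widehat\Sigma_{jk},\Sigma_{jk}$
divided by $\{\sigma_j(u)\sigma_k(v)\}^{1/2}$, and let $\hat\theta,\theta$ be
$\widehat\Theta_{jk},\Theta_{jk}$ divided by $\sigma_j(u)\sigma_k(v)$. With
\[
A_l=\frac1n\sum_{i=1}^n\{Y_{ij}(u)-\widehat M_{10}\}^l\{Y_{ik}(v)-\widehat M_{01}\}^l,
\qquad l=1,2,
\]
the definitions of the estimators read
\begin{equation}\label{identity}
\hat\rho=(1+h)A_1,\qquad\hat\theta=(A_2-A_1^2)+(hA_1)^2 .
\end{equation}
Expanding $A_1$ and $A_2$ shows that $\hat\rho$ and $\hat\theta$ are polynomials in
$\widehat\bM$ whose coefficients are absolute constants. The $Y_{ij}$ have mean zero,
so at $\bM$ these polynomials take the values $\E\widehat M_{11}=\rho$ and
$\E\widehat M_{22}-\rho^2=\theta$. A polynomial is bounded and Lipschitz on a cube.
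Therefore, at every $(u,v)$,
\begin{equation}\label{lipschitz}
\hat\theta\lesssim1,\qquad|\hat\rho-\rho|+|\hat\theta-\theta|\lesssim\Delta .
\end{equation}
As $\|\Delta\|_\cS\le|\cU|R_{jk}\lesssim\omega$, the first two bounds in (\ref{three})
follow.

Finally, consider $\widehat\Phi_{jk}=\hat\rho/\hat\theta^{1/2}$ and
$\Phi_{jk}=\rho/\theta^{1/2}$, where $|\rho|\le1$ and $\theta\ge\tau$. In
(\ref{identity}) we have $A_2\ge A_1^2$ and $hA_1=\hat\rho/n$, so
\begin{equation}\label{crude}
|\widehat\Phi_{jk}|\le n .
\end{equation}
At a point where $\hat\theta\ge\tau/2$, (\ref{lipschitz}) gives
$|\widehat\Phi_{jk}-\Phi_{jk}|\lesssim\Delta$. At any other point,
$\tau/2\le|\hat\theta-\theta|\lesssim\Delta$, and (\ref{crude}) gives
$|\widehat\Phi_{jk}-\Phi_{jk}|\le n+\tau^{-1/2}\lesssim n\Delta^4$. Thus
$|\widehat\Phi_{jk}-\Phi_{jk}|\lesssim\Delta+n\Delta^4$ everywhere, and
\[
\|\widehat\Phi_{jk}-\Phi_{jk}\|_\cS\lesssim R_{jk}+nR_{jk}^4
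\lesssim\omega+n\omega^4\le2\omega . \qquad\square
\]

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm.rate}}. Take $\delta_0=2C_1$ and suppose
that (\ref{three}) holds, so that $\|\widehat\Phi_{jk}-\Phi_{jk}\|_\cS\le\lambda/2$.
On the class we have $\inf_u\sigma_j(u)\ge\epsilon_0\|\sigma_j\|_\infty$. Since
$\tau\le\theta\le2K^4$, it follows that
$\tau\epsilon_0^2w_{jk}^2\le\Theta_{jk}\le2K^4w_{jk}^2$ everywhere. Hence
\[
w_{jk}\|\Phi_{jk}\|_\cS\lesssim\|\Sigma_{jk}\|_\cS\lesssim w_{jk}\|\Phi_{jk}\|_\cS .
\]
If $\|\Phi_{jk}\|_\cS<\lambda/2$, then $\widehat\Sigma_{jk}^\A=0$ by (a), and the
error equals $\|\Sigma_{jk}\|_\cS\lesssim w_{jk}\lambda$. If
$\|\Phi_{jk}\|_\cS\ge\lambda/2$, then (b) and (\ref{three}) give
\[
\|\widehat\Sigma_{jk}^\A-\Sigma_{jk}\|_\cS
\le\lambda\|\widehat\Theta_{jk}^{1/2}\|_\infty+\|\widehat\Sigma_{jk}-\Sigma_{jk}\|_\cS
\lesssim w_{jk}\lambda\lesssim\|\Sigma_{jk}\|_\cS .
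\]
In both cases,
\[
\|\widehat\Sigma_{jk}^\A-\Sigma_{jk}\|_\cS
\lesssim\min(w_{jk}\lambda,\|\Sigma_{jk}\|_\cS)
\le\lambda^{1-q}w_{jk}^{1-q}\|\Sigma_{jk}\|_\cS^q .
\]
The right side is symmetric in $j$ and $k$, so its sum over $j$ is at most
$s_0(p)\lambda^{1-q}$. $\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm.supp}}. Suppose again that (\ref{three})
holds. Off the support, $\|\widehat\Phi_{jk}\|_\cS\le\lambda/2$, so
$\widehat\Sigma_{jk}^\A=0$ by (a). On the support,
$\|\widehat\Phi_{jk}\|_\cS>\lambda$. If $\widehat\Sigma_{jk}^\A$ were zero, then
$s_\lambda(\widehat\Phi_{jk})$ would vanish almost everywhere on
$\{\widehat\Theta_{jk}>0\}$, outside which $\widehat\Phi_{jk}=0$. This would give
$\|s_\lambda(\widehat\Phi_{jk})-\widehat\Phi_{jk}\|_\cS
\ge\|\widehat\Phi_{jk}\|_\cS>\lambda$, contrary to (b). $\square$

\section{Remarks on the conditions and the estimator}
\label{sec.further}

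\subsection{The bound on the diameters}
\label{sec.diam}

Suppose that $\Sigma_{jj}$ is continuous, so that $u\mapsto Y_{1j}(u)$ is continuous
in mean square. By Condition~\ref{c2} its range is relatively compact in the $\psi_2$
norm, so the map is also continuous in that norm. Hence $d_j(u_0,\cdot)$ takes every
value between $0$ and its maximum $B$. Points at distances $0,2,4,\dots$ from $u_0$ are
more than $1$ apart, so $\lfloor B/2\rfloor+1\le D(1,d_j)\le C$. The diameter is
therefore at most $4C$.

In general the bound cannot be omitted. Let $\cU=[0,1]$ and $p=n$. In a first model,
let $X_{1j}(u)=g_j$ with independent standard normal $g_j$. In a second, add
$\xi I(u>1/2)$ to $X_{1p}(u)$, where $\xi$ is independent of the $g_j$, equals $\pm n$
with probability $1/(2n^2)$ each, and is $0$ otherwise. Apart from the bound on the
diameters, both models satisfy Conditions~\ref{c1}--\ref{c3}, with $u_0=0$,
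$D(\epsilon,d_j)\le2$ and $\tau=1$. Both covariance functions lie in
$\cC(q,2,1/2;\cU)$, and they are at distance $1/2$ in $\|\cdot\|_1$. Yet the two
samples coincide with probability at least $1-1/n$. So no estimator is uniformly
consistent over the two models.

\subsection{Other normalizations}

Inequality (\ref{crude}) uses the divisor $n-1$ in the definition of
$\widehat\Sigma_{jk}$. Suppose that the divisor is $n$ instead, with either sample
means or known means. Both theorems still hold for large $n$, with probability
$1-O(p^{-6})$. Indeed, $\hat\rho$ and $\hat\theta$ remain polynomials in $\widehat\bM$
with the same values at $\bM$, so (\ref{lipschitz}) is unchanged. It suffices to show
that $\|\Delta\|_\infty\le\kappa$ for all $j,k$, where the constant $\kappa>0$ is so
small that (\ref{lipschitz}) forces $\hat\theta\ge\tau/2$. Then (\ref{crude}) is never
used.

For $\eta\in(0,1]$, put
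\[
\xi_{ij}=\sup_{d_j(u,u')\le\eta}|Y_{ij}(u)-Y_{ij}(u')|,\qquad
G_i=2F_{ij}F_{ik}(\xi_{ij}F_{ik}+\xi_{ik}F_{ij})\le8F_{ij}^2F_{ik}^2 .
\]
Moving $u$ and $v$ by at most $\eta$, in $d_j$ and $d_k$ respectively, changes
$Y_{ij}(u)^aY_{ik}(v)^b$ by at most $G_i$. By (\ref{dudley}), Condition~\ref{c2} and
H\"older's inequality, we can fix a constant $\eta$ such that $\E G_1\le\kappa/3$ for
all $j,k$. Let $T_j$ be an $\eta$-net for $d_j$ with at most $C\eta^{-r}$ points. Then
\[
\|\Delta\|_\infty\le\max_{T_j\times T_k}\Delta
+\Big|\frac1n\sum_{i=1}^nG_i-\E G_1\Big|+\frac{2\kappa}3 .
\]
By Lemma~\ref{lm.moment} with $m=8\lceil\log p\rceil$ and Markov's inequality, the
first two terms are $O(\omega)$ for all $j,k$ with probability $1-O(p^{-6})$. Since
$\omega\le n^{-1/3}$, their sum is at most $\kappa/3$ for large $n$, as required.

\end{document}
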